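# THE WORST-CASE ERROR OF THE PEBBLE GAME FOR $l=2k$

Claude

*Autonomous unpublished manuscript*

## Abstract

For $l=2k$, the Pebble Game returns an inclusion-wise maximal sparse subgraph. For $k=3$, the size of this subgraph is an upper bound on the generic three-dimensional rigidity rank. We determine how wrong this estimate can be.

We prove that the smallest possible rank of a simple $(3,6)$-sparse graph with $m\ge 9$ edges is exactly $\lceil 8m/9\rceil+1$. Hence, on every simple graph and for every edge order, the game overestimates the rank by a factor of at most $9/8$, and no smaller constant works. A second game, with parameters $(2,1)$, gives a lower bound on the rank within the same factor.

We also show that, on simple graphs and for every $k\ge2$, the worst-case ratio between the output and a largest $(k,2k)$-sparse subgraph is exactly $1-\frac1{k(2k-3)}$.

## 1 Introduction

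Matúz [1] gave a Pebble Game for the case $l=2k$, motivated by rigidity in three dimensions. He also studied how the edge order affects the running time for $l<2k$. In that range the sparse edge sets form a matroid, so every order gives an optimal answer.

For $l=2k$ two kinds of error appear. The output may be smaller than a largest sparse subgraph, and for $k=3$ it may be larger than the rigidity rank that it is meant to estimate. We find the exact worst case of both errors.

### Historical overview

Maxwell [2] observed that a three-dimensional framework without redundant bars is $(3,6)$-sparse. In the plane, the corresponding condition is also sufficient for generic frameworks [3]. In space it is not. The standard counterexample is the *double banana*: two copies of $K_5$ glued along an edge, which is then deleted. It is $(3,6)$-sparse with 18 edges, but its rank is 17.

### Previous work

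The closest result is due to Cheng and Sitharam [4]. They proved that every maximal $(3,6)$-sparse subgraph has at least as many edges as the rank, and they noted that these subgraphs can have different sizes. Guler and Jackson [5] studied the same inequality in higher dimensions.

In the other direction, a $(3,6)$-sparse graph splits into three forests. The union of any two of them has no redundant edges, so the rank is at least $2/3$ of the number of edges. Better bounds are known for special classes, such as graphs of maximum degree five [6, 7] and nearly planar graphs [8]. The errors of a related three-dimensional pebble game were studied experimentally in [9]. We know of no earlier sharp bound for all sparse graphs.

Graver's maximality conjecture was recently proved [10]. Together with [11], this gives a combinatorial formula for the rank, and it has led to a deterministic polynomial-time algorithm [12]. Our question concerns the accuracy of the simple count, and our proofs do not use these results.

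### Our results

We show that a $(3,6)$-sparse graph with $m\ge9$ edges has at most $\lfloor m/9\rfloor-1$ redundant edges, and that this is attained for every such $m$ (Theorem 5.1). It follows that the worst-case factor of the game as a rank estimate is exactly $9/8$ (Theorem 5.2). The proof gives more: the number of redundant edges is at most one third of the number of edges that the $(2,1)$-game rejects on the same sparse graph.

Section 2 settles the effect of the edge order for every $k\ge2$. Section 3 states a stronger form of the rank bound that is suitable for induction, and Section 4 proves it. Section 5 derives the consequences for the game.

### 1.1 Definitions

All graphs are simple, and $|F|$ denotes the number of edges of a graph $F$.

**Definition 1.1**
A graph is **$(k,2k)$-sparse** if every set $X$ of at least three vertices induces at most $k|X|-2k$ edges. This is called $(3,k,2k)$-sparsity in [1]. A graph is **$(2,1)$-sparse** if every non-empty vertex set $X$ induces at most $2|X|-1$ edges.

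The **$(k,l)$-game** processes the edges in a given order and accepts an edge if the accepted edges remain $(k,l)$-sparse. For fixed $k$ and $l\le 2k$, it can be played in $O(nm)$ time on a graph with $n$ vertices and $m$ edges [1, 13].

**Definition 1.2**
Let $G=(V,E)$ be a graph and $p:V\to\mathbb R^3$. A **motion** is a map $w:V\to\mathbb R^3$ such that $(p(u)-p(v))\cdot(w(u)-w(v))=0$ for all $uv\in E$. The **rank** $r(G)$ is the rank of this linear system for generic $p$. The number of **redundant edges** is $|E|-r(G)$.

### 1.2 Problem statement

Let $F$ be the output of the $(k,2k)$-game on $G$.

1. **Size:** How small can $|F|$ be compared with a largest sparse subgraph of $G$?
2. **Rank:** For $k=3$, how large can $|F|$ be compared with $r(G)$?

### 1.3 Properties of the rank

The rank is monotone and submodular on edge sets, and $r(K_s)=3s-6$ for $s\ge3$. No placement has a smaller space of motions than a generic one. We also use the following standard facts [14].

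**Lemma 1.3**

- (a) $r(G)\ge r(G-v)+\min\{3,\deg v\}$.
- (b) If $\deg v\ge4$ and $x,y$ are distinct neighbours of $v$, then $r(G)\ge r(G-v+xy)+3$.
- (c) If at most three edges leave a vertex set, then deleting any one of them lowers the rank.

Parts (a) and (b) are the 0- and 1-extension lemmas. In (c), the edges have linearly independent directions, so a translation of one side violates the constraint of any chosen edge and of no other.

**Theorem 1.4 (Cheng and Sitharam [4])**
Every inclusion-wise maximal $(3,6)$-sparse subgraph of $G$ has at least $r(G)$ edges.

## 2 The effect of the edge order

In this section, we solve the first problem. Let $k\ge2$ and $q=k(2k-3)$. For an integer $x\ge3$,

$$\binom x2\ge kx-2k+1\iff (x-2)(x-2k+1)\ge0\iff x\ge 2k-1. \tag{1}$$

Let $G_t$ consist of $t$ copies of $K_{2k-1}$ that share one edge $uv$ and are otherwise disjoint. Each copy has $q+1$ edges.

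**Lemma 2.1**
The graph $G_t-uv$ is $(k,2k)$-sparse.

*Proof.* By (1), only sets $X$ with $|X|\ge2k-1$ need to be checked. Let $s=|X\cap\{u,v\}|$. A copy with $x\le 2k-3$ further vertices in $X$ contributes $\binom x2+sx\le(k-2+s)x$ edges. Thus $X$ induces at most $(k-2+s)(|X|-s)$ edges. As $|X|\ge k+1$, this is at most $k|X|-2k$ for each $s\in\{0,1,2\}$. $\square$

**Theorem 2.2**
Let $k\ge 2$, and suppose that $G$ is not $(k,2k)$-sparse. If $F$ is a maximal and $F^*$ is a largest $(k,2k)$-sparse subgraph of $G$, then

$$|F|\ge\Big(1-\frac1q\Big)|F^*|+1.$$

Equality holds for $G_t$ when the game processes $uv$ first.

*Proof.* For each edge of $G$ outside $F$, choose a set $X$ of at least three vertices that contains its ends and induces exactly $k|X|-2k$ edges of $F$. Such a set exists by maximality. It is not a clique of $F$, so by (1) it induces at least $q$ edges of $F$.

Join two chosen sets if they induce a common edge of $F$, and consider a connected class. Order it as $X_1,\dots,X_p$ so that every set after the first is joined to an earlier one. Let $U_j=X_1\cup\dots\cup X_j$, let $F_j$ be the union of the edge sets induced in $F$ by $X_1,\dots,X_j$, and put $d_j=k|U_j|-2k-|F_j|$. Then $d_1=0$.

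If $X_{j+1}$ meets $U_j$ in $s$ vertices and induces $h\ge1$ edges of $F_j$, then $d_{j+1}-d_j=h-(ks-2k)$. For $s\ge3$, this is at most zero by sparsity. For $s=2$ it equals one, and at least $q-1$ new edges are added. Hence $|F_p|\ge q+(q-1)d_p$. The number of edges of $F^*$ induced by $U_p$ is therefore at most

$$k|U_p|-2k=|F_p|+d_p\le\frac q{q-1}\,(|F_p|-1).$$

The sets $F_p$ of different classes are disjoint. Every edge of $G$ that is induced by no $U_p$ is an edge of $F$ that lies in no $F_p$. There is at least one class, so summing gives the inequality.

For $G_t$, Lemma 2.1 gives $|F^*|=qt$. After accepting $uv$, the game accepts at most $q-1$ further edges from each copy, so $|F|\le(q-1)t+1$. $\square$

## 3 Structures of bars and bodies

In this section, we prepare the solution of the second problem. The induction will replace dense subgraphs by rigid bodies, so we allow bodies from the start.

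**Definition 3.1**
A **structure** $H$ is a finite set of finite vertex sets, called **members**. Each member is either a **bar**, of size two, or a **body**, of size at least four. A **substructure** is a subset of $H$.

Let $V(H)$ be the union of the members and $n(H)=|V(H)|$. We say that $H$ **covers** the elements and the subsets of $V(H)$. Two vertices are **adjacent** if some member contains both. This defines a graph, whose rank we denote by $r(H)$.

If $H$ has $\beta(H)$ bars and $\tau(H)$ bodies, put

$$M(H)=\beta(H)+\sum_{\text{bodies }X}(3|X|-6),\qquad f(H)=3n(H)-M(H),\qquad \nu(H)=M(H)-r(H).$$

The structure is **sparse** if $f(Z)\ge6$ for every non-empty $Z\subseteq H$ other than a single bar. A substructure $Z$ is **tight** if $f(Z)=6$.

A single bar has $f=5$. A graph, viewed as a structure of bars, is sparse exactly when it is $(3,6)$-sparse, and then $\nu$ counts its redundant edges. For any two substructures,

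$$f(Y\cup Z)=f(Y)+f(Z)-\big(3|V(Y)\cap V(Z)|-M(Y\cap Z)\big). \tag{2}$$

**Definition 3.2**
Put

$$W(H)=\beta(H)+\sum_{\text{bodies }X}(2|X|-1),\qquad \Phi(H)=W(H)-2n(H)+1.$$

A **packing** of $H$ is a possibly empty collection of non-empty substructures, called **parts**, no two of which have a common member. Its **value** is the sum of $\Phi$ over the parts. The largest value of a packing is denoted by $\psi(H)$.

**Lemma 3.3**

- (a) The parts of an optimal packing are vertex-disjoint.
- (b) The function $\psi$ is monotone, and adding a bar increases it by at most one.
- (c) If $H$ is sparse, then $\psi(H)\le\max\{0,\ 3\tau(H)+\beta(H)/3-3\}$. If $H$ is also tight and $n(H)\ge5$, then $\psi(H)=\Phi(H)$.

*Proof.* (a) Merging two parts with $s\ge1$ common vertices increases the value by $2s-1$.

(b) Monotonicity is clear. A single bar has $\Phi=-2$, so it is never a part of an optimal packing. Removing a bar from any other part lowers $\Phi$ by at most one.

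(c) The definitions give $\Phi(Z)=3\tau(Z)+\beta(Z)/3+1-2f(Z)/3$. Thus every part $Z$ of an optimal packing has $\Phi(Z)\le3\tau(Z)+\beta(Z)/3-3$, and the bound follows by summing. If $H$ is tight and $n(H)\ge 5$, then $\tau(H)\ge1$ or $\beta(H)\ge9$. Hence $\Phi(H)=3\tau(H)+\beta(H)/3-3\ge0$ attains the bound. $\square$

**Lemma 3.4**
Let $H$ be sparse, and let $B$ consist of one or two bars that are not in $H$. Suppose that $H\cup B$ is not sparse. Then either a tight $Z\subseteq H$ covers a bar of $B$, or $|B|=2$ and some $Z\subseteq H$ with $f(Z)=7$ covers both bars.

*Proof.* Take a minimal violating substructure $Z\cup B'$ with $Z\subseteq H$ and $\emptyset\ne B'\subseteq B$. If an end of a bar of $B'$ were outside $V(Z)$, then deleting the at most two bars at this vertex would leave a smaller violating substructure. Hence $Z$ covers $B'$. In particular, $Z$ is not a single bar, and $6\le f(Z)\le5+|B'|$. $\square$

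We can now state the main inequality.

**Theorem 3.5**
Every sparse structure $H$ satisfies $3\nu(H)\le\psi(H)$.

## 4 Proof of the main inequality

In this section, we prove Theorem 3.5. The general scheme of a potential function, the collapse of dense subsets and discharging is borrowed from graph colouring, see for example [15].

Suppose that the theorem is false. Choose a counterexample $H$ for which the triple

$$\big(n(H),\ \text{number of four-element bodies},\ \text{number of members}\big)$$

is lexicographically smallest. We repeatedly use the following consequence of this choice.

> $(\ast)$ There is no smaller sparse structure $H'$ and integer $j\ge0$ such that $\nu(H)\le\nu(H')+j$ and $\psi(H')\le\psi(H)-3j$.

### 4.1 Cuts and tight substructures

**Lemma 4.1**
If $\emptyset\ne U\subsetneq V(H)$, then a body or at least four bars meet both $U$ and its complement.

*Proof.* If no member meets both sides, then $H$ splits into two smaller structures. Over this split, $\nu$ is additive and $\psi$ is superadditive, so $H$ is not a counterexample. If the members meeting both sides are one, two or three bars, then deleting one of them preserves $\nu$ by Lemma 1.3(c). This contradicts $(\ast)$. $\square$

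**Lemma 4.2**
Every proper substructure with at least two members and at least five vertices has $f\ge7$. Any two vertices of a proper tight substructure lie in a common member of it.

*Proof.* Suppose that $Y\subsetneq H$ is tight, with at least two members and at least five vertices. Obtain $H'$ by replacing $Y$ with the single body $V(Y)$. This body is not a member of $H\setminus Y$, since $H$ is sparse. The replacement preserves $n$ and $M$ for every substructure containing $Y$, so $H'$ is sparse and $M(H')=M(H)$. Both $Y$ and $H'$ are smaller than $H$.

The complete graph on $V(Y)$ has rank $M(Y)$. Submodularity gives $r(H)+M(Y)\ge r(H')+r(Y)$, that is,

$$\nu(H)\le\nu(H')+\nu(Y).$$

Take an optimal packing of $H'$. If a part contains the new body, replace that body by $Y$. Otherwise, add $Y$ as a new part. In both cases we get a packing of $H$ with value $\psi(H')+\Phi(Y)$. By Lemma 3.3(c), $\Phi(Y)=\psi(Y)$. Therefore $3\nu(H)\le\psi(H')+\psi(Y)\le\psi(H)$, a contradiction.

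Consequently, a proper tight substructure is a single body, or it consists of the bars of a $K_3$ or a $K_4$. This proves the second statement. $\square$

**Lemma 4.3**
Two members of $H$ have at most one common vertex, and every body has at least five vertices.

*Proof.* Sparsity excludes a bar inside a body, and it excludes two bodies with three common vertices. Two bodies with exactly two common vertices form a tight substructure, which is all of $H$ by Lemma 4.2. Then $\Phi(H)=3$. Adding the remaining vertices of the second body to the first one by one, Lemma 1.3(a) gives $\nu(H)\le1$. So $H$ is not a counterexample.

Suppose now that $X$ is a four-element body. Obtain $H'$ by replacing $X$ with its six bars. Then $H'$ is smaller than $H$, and $\nu(H')=\nu(H)$.

To check that $H'$ is sparse, let $Z\subseteq H\setminus\{X\}$ and let $B$ be a non-empty set of new bars. If $|B|\ge2$, then $Z\cup B$ covers $s\ge3$ vertices of $X$, and

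$$f(Z\cup B)=f(Z\cup\{X\})+(3s-6-|B|)\ge6.$$

If $|B|=1$ and $Z\cup B$ violates sparsity, then Lemmas 3.4 and 4.2 put the ends of the new bar in a member other than $X$. This is impossible by the first statement.

Finally, take an optimal packing of $H'$. Let $A_1,\dots,A_c$ be the parts that contain new bars. Suppose that $A_i$ contains $b_i$ new bars and covers $s_i$ vertices of $X$. If $c\ge1$, merge these vertex-disjoint parts and replace their new bars by $X$. The resulting part has value

$$\sum_{i=1}^c\big(\Phi(A_i)+2s_i-1-b_i\big)\ge\sum_{i=1}^c\Phi(A_i),$$

because $b_i\le\binom{s_i}2\le2s_i-1$. Hence $\psi(H')\le\psi(H)$, contradicting $(\ast)$. $\square$

A vertex has **type $(a,b)$** if it lies in $a$ bodies and $b$ bars. It is **shared** if $a\ge2$. Let $H-v$ be obtained by deleting the bars at $v$ and removing $v$ from every body. By Lemma 4.3, this is a structure.

**Lemma 4.4**
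The structure $H-v$ is sparse, and $\psi(H-v)\le\psi(H\setminus D)$, where $D$ is the set of bars at $v$. Every vertex of $H$ has type $(0,b)$ with $b\ge4$, has type $(1,b)$ with $b\ge1$, or is shared.

*Proof.* Suppose that a substructure of $H-v$ contains $j\ge1$ shortened bodies. Restoring $v$ changes $f$ by $3-3j\le0$ and $\Phi$ by $2j-2\ge0$. This proves the first sentence.

Lemma 4.1 excludes type $(0,b)$ with $b\le3$. If $v$ has type $(1,0)$, then $\nu(H)\le\nu(H-v)$ by Lemma 1.3(a), contradicting $(\ast)$. $\square$

In particular, a substructure is proper whenever one of its vertices lies in only one of its members.

### 4.2 The drop of the potential

We next estimate how much $\psi$ decreases when members are deleted. Let $H_0\subseteq H$, and fix an optimal packing $A_1,\dots,A_c$ of $H_0$. Let $R$ be the set of members of $H$ in no part, and let $S$ be the set of vertices of $H$ in no part. Define the integer

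$$\Delta=\Phi(H)-\psi(H_0)=W(R)-2|S|+1-c.$$

Since $\psi(H)\ge\Phi(H)$, we have $\psi(H_0)\le\psi(H)-\Delta$.

Let every bar of $R$ give $1/2$ to each of its ends, and let every body of $R$ give $9/5$ to each of its vertices. Write $g(w)$ for the amount received by a vertex $w$, and $g(A_i)$ for the total received by $V(A_i)$.

**Lemma 4.5**
If no part covers $V(H)$, then

$$\Delta\ge1+\sum_{i=1}^c\big(g(A_i)-1\big)+\sum_{w\in S}\big(g(w)-2\big). \tag{3}$$

Every term of the first sum is at least $4/5$, and every term of the second sum is non-negative.

*Proof.* The total amount given is at most $W(R)$, since $9|X|/5\le2|X|-1$ for $|X|\ge5$. This proves (3). A member that meets both $V(A_i)$ and its complement belongs to $R$, so Lemma 4.1 gives $g(A_i)\ge9/5$. A vertex $w\in S$ of type $(a,b)$ has $g(w)=9a/5+b/2$, which is at least 2 by Lemma 4.4. $\square$

**Lemma 4.6**
Let $v$ have type $(0,4)$. Then its neighbours are pairwise adjacent, no body contains three of them, and at least two of their six pairs lie in bodies.

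*Proof.* Suppose that two neighbours $x,y$ are not adjacent, and obtain $H'$ by adding the bar $xy$ to $H-v$. It is sparse by Lemmas 3.4 and 4.2, and $\nu(H)\le\nu(H')$ by Lemma 1.3(b). Applying (3) to $H_0=H-v$ gives $\Delta\ge1$. Thus $\psi(H')\le\psi(H-v)+1\le\psi(H)$, contradicting $(\ast)$.

A body containing three neighbours would form a proper tight substructure with three bars at $v$, contradicting Lemma 4.2.

If none of the six pairs lies in a body, then there are ten bars on five vertices, which violates sparsity. If exactly one does, then nine bars form a proper tight substructure, again contradicting Lemma 4.2. $\square$

**Lemma 4.7**

- (a) $\Phi(H)\ge3$.
- (b) If $D$ consists of one or two bars of $H$, then $\psi(H\setminus D)\le\psi(H)-|D|$.
- (c) If $v$ has type $(0,5)$, then $\psi(H-v)\le\psi(H)-3$.
- (d) No two vertices of type $(0,4)$ are adjacent.

*Proof.* (a) Apply (3) with $H_0=\emptyset$. If $H$ has a body, then at least five vertices have $g\ge23/10$, so $\Phi(H)\ge5/2$. Otherwise, Lemma 4.6 excludes type $(0,4)$, so there are at least six vertices and each has $g\ge5/2$. In both cases the integer $\Phi(H)$ is at least 3.

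By (a), $\Delta\ge3$ whenever $c=0$. We may therefore assume $c\ge1$ below.

(b) Take $H_0=H\setminus D$. If a part covers $V(H)$, then $\Delta=W(R)\ge|D|$. Otherwise, (3) gives $\Delta\ge9/5$, so $\Delta\ge2$.

(c) Take $H_0=H-v$. Then $v\in S$, so $\Delta\ge1+4/5+1/2>2$.

(d) Suppose that $u$ and $v$ are adjacent vertices of type $(0,4)$. By Lemma 4.6, they have three common neighbours $x,y,z$, and each of these lies in a body. Put $H_0=H-u-v$. Seven bars are deleted, and the rank drops by at least six by Lemma 1.3(a). Hence $\nu(H)\le\nu(H_0)+1$.

It remains to show that $\Delta\ge3$, which contradicts $(\ast)$. If $c\ge2$, then $\Delta\ge13/5$. If $c=1$ and $A_1$ covers $x,y,z$, then the deleted bars give $g(A_1)\ge3$, so $\Delta\ge3$. Otherwise, one of $x,y,z$ lies in $S$ and receives at least $9/5+1$, so again $\Delta\ge13/5$. $\square$

### 4.3 The remaining vertices of small degree

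**Lemma 4.8**
Let $v$ have type $(1,b)$ with $b\in\{1,2\}$, and let $X$ be its body. Then at most $b+1$ vertices of $X$ are not shared. If $b=1$, then the other end of the bar at $v$ is shared.

*Proof.* Let the bars at $v$ be $vu_i$ for $1\le i\le b$. Their ends $u_i$ lie outside $X$. Suppose that $x\in X\setminus\{v\}$ is adjacent to no $u_i$. Obtain $H_x$ by adding the bars $xu_i$ to $H-v$. We first show that $H_x$ is not sparse.

We use the placement familiar from vertex splitting. Place $V(H)\setminus\{v\}$ generically, and put $v$ at the position of $x$. Every motion of $H$ moves the clique $X\setminus\{v\}$ rigidly. Since $v$ is adjacent to three vertices of $X\setminus\{v,x\}$, it has the same velocity as $x$. Restriction to $V(H)\setminus\{v\}$ is therefore an injective map from the motions of $H$ to those of $H_x$. This gives $r(H)\ge r(H_x)+3$.

As $M(H)=M(H_x)+3$, we get $\nu(H)\le\nu(H_x)$. Lemmas 3.3(b), 4.4 and 4.7(b) give $\psi(H_x)\le\psi(H)$. By $(\ast)$, the structure $H_x$ is not sparse.

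Let $Z\subseteq H-v$ be given by Lemma 3.4. It does not contain the body $X\setminus\{v\}$, since restoring $v$ and adding the bars $vu_i$ with $u_i\in V(Z)$ would give $f\le5$. Thus $Z$ is a proper substructure of $H$. By Lemma 4.2, it cannot be tight and cover a non-adjacent pair. Hence $b=2$, $f(Z)=7$, and $Z$ covers $x,u_1,u_2$. Furthermore,

$$f\big(Z\cup\{X,vu_1,vu_2\}\big)=11-3|V(Z)\cap X|,$$

so $V(Z)\cap X=\{x\}$. We call such a $Z$ a *blocker* of $x$.

Each $u_i$ is joined by bars to at most two vertices of $X$, one of which is $v$. Otherwise, $X$ and three such bars would form a proper tight substructure, contradicting Lemma 4.2.

Suppose that $b=1$. There are no blockers in this case, so every vertex of $X$ is adjacent to $u_1$. At least $|X|-2\ge3$ of these adjacencies come from bodies, which are distinct by Lemma 4.3. The corresponding vertices of $X$ are shared, and so is $u_1$.

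Now let $b=2$, and suppose that three vertices $x_1,x_2,x_3\in X\setminus\{v\}$ are not shared. Each $x_j$ has a bar to some $u_i$ or has a blocker. Let $Z_j$ be this bar or this blocker. At most two of the $Z_j$ are bars, so we may assume that $Z_1$ is a blocker. Start with $Y=Z_1\cup\{X,vu_1,vu_2\}$, which has $f(Y)=8$, and add $Z_2$ and $Z_3$ in turn.

Before $Z_j$ is added, the only member of $Y$ containing $x_j$ is $X$. If $Z_j$ is a bar, then it is new and both its ends are covered, so $f$ drops by one. If $Z_j$ is a blocker, then all members of $Y\cap Z_j$ lie inside

$$T=\big(V(Y)\cap V(Z_j)\big)\setminus\{x_j\}.$$

Since $u_1,u_2\in T$, we have $M(Y\cap Z_j)\le3|T|-5$. By (2), $f$ drops by at least $3(|T|+1)-(3|T|-5)-7=1$.

The final substructure has $f\le6$. It is proper, because a vertex of $X\setminus\{v,x_1,x_2,x_3\}$ lies in only one of its members. This contradicts Lemma 4.2. $\square$

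**Lemma 4.9**
Every vertex of type $(0,5)$ has a shared neighbour.

*Proof.* Suppose that $v$ has type $(0,5)$ and that its neighbour set $N$ contains no shared vertex. As in Lemma 4.6, no body contains three vertices of $N$. Hence the pairs of $N$ that lie in bodies are pairwise disjoint, and there are at most two of them. Call a pair of $N$ *missing* if it is not adjacent. Every pair of $N\cup\{v\}$ that is neither missing nor in a body is a bar.

We note that

$$\text{no } Z\subseteq H-v \text{ with } f(Z)\le7 \text{ covers four vertices of } N. \tag{4}$$

Otherwise, adding four bars at $v$ would give a proper substructure with $f\le6$, contradicting Lemma 4.2.

Adding a missing pair to $H-v$ does not increase the rank. Indeed, if it did, then Lemma 1.3(b) would give $r(H)\ge r(H-v)+4$, and so $\nu(H)\le\nu(H-v)+1$. Together with Lemma 4.7(c), this contradicts $(\ast)$.

Let $e,e'$ be distinct missing pairs, and obtain $H'$ by adding both to $H-v$ as bars. Then $r(H')=r(H-v)\le r(H)-3$ and $M(H')=M(H)-3$, so $\nu(H)\le\nu(H')$. Also $\psi(H')\le\psi(H)$ by Lemmas 3.3(b) and 4.7(c). Thus $H'$ is not sparse.

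By Lemmas 3.4 and 4.2, some $Z(e,e')\subseteq H-v$ with $f=7$ covers $e\cup e'$. By (4), the pairs $e$ and $e'$ intersect, and $Z(e,e')$ covers no other vertex of $N$. Any two missing pairs therefore intersect, which leaves three cases.

*Case 1: at most one pair is missing.* There are at least twelve bars on the six vertices of $N\cup\{v\}$. By sparsity there are exactly twelve, so two pairs lie in bodies. The twelve bars form a proper tight substructure, a contradiction.

*Case 2: at least two pairs are missing, and all missing pairs lie in a three-element set $T$.* Take $Z=Z(e,e')$ for two of them. Of the twelve pairs of $N\cup\{v\}$ that are not inside $T$, some $h\le2$ lie in bodies and the others are bars. Adding these bars to $Z$ gives

$$f\le7+9-(12-h)=4+h.$$

Hence $h=2$ and the result is tight. It is proper, since it does not contain the bodies of these two pairs. This is a contradiction.

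*Case 3: the missing pairs form a star with centre $z$ and at least three leaves.* Among any three leaves, at most one pair lies in a body. So we can choose leaves $w,x,y$ such that $xy$ is a bar. Let $Z_1=Z(zw,zx)$ and $Z_2=Z(zw,zy)$. Both cover the non-adjacent vertices $z$ and $w$, so sparsity gives

$$3|V(Z_1)\cap V(Z_2)|-M(Z_1\cap Z_2)\ge6.$$

By (2), $f(Z_1\cup Z_2)\le8$. Neither $Z_1$ nor $Z_2$ contains the bar $xy$. Adding it gives a substructure of $H-v$ with $f\le7$ that covers $z,w,x,y$, contradicting (4). $\square$

### 4.4 Discharging

Give charge $3a+b$ to each vertex of type $(a,b)$, and charge $3|X|-12\ge3$ to each body $X$. The total charge is $2M(H)<6n(H)$. We move the charge by three rules.

1. Each body divides its charge equally among its non-shared vertices, if it has any. Each of them receives at least $3/5$.
2. Each shared vertex sends 1 along each of its bars.
3. Each vertex of type $(1,b)$ sends $1/2$ to each neighbour of type $(0,4)$.

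No body ends with negative charge. We show that every vertex ends with at least 6.

- **Shared vertices** keep at least $3a\ge6$.
- **Type $(0,b)$ with $b\ge5$.** The vertex sends nothing. If $b=5$, then it receives at least 1 by Lemma 4.9.
- **Type $(0,4)$.** By Lemma 4.6, two pairs of its neighbours lie in distinct bodies. If the pairs are disjoint, then four neighbours send at least $1/2$ each. Otherwise, their common vertex is shared and sends 1, and two other neighbours send at least $1/2$ each.
- **Type $(1,b)$.** Let $w$ be the vertex, and suppose first that it has a neighbour $v$ of type $(0,4)$. By Lemma 4.6, $w$ is joined by bars to $v$ and to at least two other neighbours of $v$. These two are not of type $(0,4)$, by Lemma 4.7(d). Hence $w$ sends nothing if $b\le2$, and it sends at most $(b-2)/2$ if $b\ge3$.
  - For $b\ge3$, it ends with at least $3+b+3/5-(b-2)/2>6$.
  - For $b=2$, Lemma 4.8 shows that it receives at least 1 from its body.
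  - For $b=1$, Lemma 4.8 shows that it receives at least $3/2$ from its body and 1 along its bar.

The total charge is therefore at least $6n(H)$. This contradiction proves Theorem 3.5. $\square$

## 5 The accuracy of the rank estimate

In this section, we return to graphs and solve the second problem. Let $\rho(F)$ be the size of a largest $(2,1)$-sparse subgraph of $F$, which the $(2,1)$-game computes.

**Theorem 5.1**
If $F$ is a $(3,6)$-sparse graph with $m$ edges, then

$$r(F)\ \ge\ \frac{2m+\rho(F)}3\ \ge\ \min\Big\{m,\ \frac{8m}9+1\Big\}.$$

For every $m\ge9$, the smallest rank of such a graph is exactly $\lceil8m/9\rceil+1$.

*Proof.* View $F$ as a structure of bars. By the rank formula for count matroids [16], $\rho(F)$ is the minimum of

$$|E_0|+\sum_{i=1}^c\big(2|V(E_i)|-1\big)$$

over all partitions $E_0,E_1,\dots,E_c$ of the edge set with $E_1,\dots,E_c$ non-empty. In other words, $\psi(F)=m-\rho(F)$. Theorem 3.5 now gives the first inequality, and Lemma 3.3(c) gives the second.

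For sharpness, write $m=9t+j$ with $0\le j\le8$. Take the graph $G_t$ of Section 2 with $k=3$, and put $B_t=G_t-uv$. It is $(3,6)$-sparse with $9t$ edges. Each copy of $K_5$ adds at most 8 to the rank of the edge $uv$, so $r(B_t)\le r(G_t)\le8t+1$. Attaching $j$ pendant edges preserves sparsity and gives rank at most $8t+j+1=\lceil8m/9\rceil+1$. $\square$

For example, a $(3,6)$-sparse graph with $n\ge5$ vertices and $3n-6$ edges has at most $(n-5)/3$ internal degrees of freedom. The graphs $B_t$ attain this bound.

**Theorem 5.2**
Let $F$ be the output of the $(3,6)$-game on a simple graph $G$, under any edge order. Then

$$r(G)\ \le\ |F|\ \le\ \max\Big\{r(G),\ \frac98\big(r(G)-1\big)\Big\}.$$

For $G=B_t$, the upper bound is attained under every edge order.

*Proof.* The lower bound is Theorem 1.4. The upper bound follows from $r(G)\ge r(F)$ and Theorem 5.1. On $B_t$, the game accepts all $9t$ edges, while the rank is $8t+1$. $\square$

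Thus no edge-ordering heuristic improves the factor $9/8$. The first inequality of Theorem 5.1 also gives an error bound for each individual input.

**Algorithm 1: Two-sided rank estimate**

**Input:** A simple graph $G$ with $n\ge3$ vertices and $m$ edges.

**Output:** Integers $L$ and $U$ with $L\le r(G)\le U\le\frac98L$.

**Method:** Play the $(3,6)$-game on $G$, and let $F$ be its output. Then play the $(2,1)$-game on $F$, and let $s$ be the number of edges it rejects. Return $U=|F|$ and $L=|F|-\lfloor s/3\rfloor$.

**Complexity:** The two games take $O(nm)$ time in total.

Since $s=|F|-\rho(F)$, correctness follows from Theorems 1.4 and 5.1.

## 6 Open questions

We have not characterized the extremal graphs. Are the graphs $B_t$ the only $(3,6)$-sparse graphs without isolated vertices that have $9t$ edges and rank $8t+1$ for $t\ge2$?

The extremal examples are built from copies of $K_5$ minus an edge. It would be useful to know the sharp constant for graphs that do not contain this subgraph, and for graphs of bounded degree.

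Finally, the same question can be asked for Maxwell's count in dimension $d\ge4$. Our discharging argument is specific to dimension three.
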